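# Stability and Universality of Synthetic Prediction Markets with Threshold Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a stability theorem for synthetic prediction markets whose agents place unit orders under the logarithmic market scoring rule. There may be any finite number of outcomes, the assets may be arbitrary events, and agents may follow or oppose price trends. We show that the price of every such market eventually remains within $O(\beta)$ of a single approximate equilibrium, where $1/\beta$ is the liquidity, and that it makes a bounded number of large swings. The bounds are uniform in the input, the agent parameters and the initial price, and they survive stale quotes and bounded manipulation. The same argument shows that subgradient and exponentiated gradient ascent converge, for every vanishing step size sequence, on any piecewise linear function that is bounded above. We also construct limit cycles showing that exponentially large constants are unavoidable. Finally, we show that $O(n)$ agents can approximate any measurable binary function of $n$ features to any accuracy, and that the price at which a market settles can be uncomputable.

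## 1 Introduction

A prediction market sells assets that pay when an event occurs, and its prices are read as probabilities. Hanson's logarithmic market scoring rule (LMSR) maintains consistent prices for many overlapping events [1, 2]. Filling a market with artificial agents turns it into a machine learning model [3, 4]. In either use the forecast is the final price, so one must know that the price settles.

Convergence theorems have been obtained for traders who optimize a risk measure [5] and for risk-averse traders in binary markets [6]. Yu, Gao, Wu and Wang [7] treat many outcomes and general concave utilities. Carvalho [8] obtains convergence to the median belief for risk-neutral, budget-constrained traders in a binary market. In all of these results traders have fixed preferences.

Nakshatri, Menon, Giles, Rajtmajer and Griffin [9] introduced a market outside this theory, which later work brought to the prediction of scientific replicability [10]. Each agent buys one unit of its asset whenever the input lies in an ellipsoid whose size depends on the price. An agent may therefore want an asset more because its price has risen. For two outcomes, they prove convergence under the assumption that the set of buyers is eventually constant, and they exhibit a limit cycle. They ask what dynamics are possible and whether a more robust stability theorem holds.

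LMSR trading can be read as mirror ascent on a potential [11]. For these agents the potential is neither smooth nor concave, and the step size is constant. The closest estimate we know is due to Lai and Song [12]. For the Euclidean subgradient method on a large class of functions, they bound the diameter of the iterates using the change in the objective and an error that includes a sum $\sum_t\beta_t^{1+c}$ over the step sizes. This gives convergence for steps of order $1/t$ (see also [13, 14]). At constant step size the error diverges, so it cannot exclude slow, endless drift along a continuum of equilibria.

We answer the stability question of [9] for any number of outcomes and any system of events. Our results are these:

1. Price displacement is bounded by a multiple of the gain in potential plus an $O(\beta)$ error that does not grow with time. This is our main result (Theorem 1).
2. Every market therefore settles to within $O(\beta)$. If liquidity tends to infinity, however slowly, prices converge.
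3. The same type of inequality holds for subgradient and exponentiated gradient ascent on every piecewise linear function.
4. A market of $N$ agents with fixed valuations can have a limit cycle of diameter $2^{\Omega(N)}\beta$.
5. A market of $O(n)$ agents is a universal approximator on $[0,1]^n$, whereas the construction in [9] uses one agent per data point. A single trend-following agent can make the settling price uncomputable.

Several ideas have earlier sources. Proposition 2 is related to the scaling-independent bounds of Stewart [15] and Tseng and Luo [16]. Induction on the rank of nearby hyperplanes is in the spirit of the perceptron cycling theorem [17] and of work on the Skorokhod problem [18], and switching between strata is used in [12, 13]. Computational hardness is known for other market models [19]. Turing completeness is known for replicator dynamics [20] and, through register machines, for order routing systems [21]. Universal approximators of fixed size are known for neural networks with a specially constructed activation [22].

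Section 2 gives the model and Section 3 proves the stability results. Section 4 contains the constructions, and Section 5 concludes.

## 2 Combinatorial Market Model

### 2.1 Market Details

There are $k\ge2$ outcomes. An asset is a nonzero vector $\mathbf a\in\{0,1\}^k$, the indicator of an event. The market state is $\mathbf q\in\mathbb R^k$, and buying one unit of $\mathbf a$ adds $\mathbf a$ to $\mathbf q$. With $\mathbf z=\beta\mathbf q$, the LMSR price vector is
$$
\mathbf p=\operatorname{softmax}(\mathbf z),\qquad p^\omega=\frac{\exp(z^\omega)}{\sum_{\omega'}\exp(z^{\omega'})}.
$$
An asset with spot price $p=\mathbf a\cdot\mathbf p$ has unit cost
$$
\kappa(p)=\beta^{-1}\log\left(1+(e^\beta-1)p\right)\ge p .
$$
The derivative of softmax in direction $\mathbf v$ has $\ell_1$ norm equal to the mean absolute deviation of $\mathbf v$ under $\mathbf p$. Hence
$$
\|\operatorname{softmax}(\mathbf z')-\operatorname{softmax}(\mathbf z)\|_1\le\|\mathbf z'-\mathbf z\|_\infty. \tag{1}
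$$

### 2.2 Agent Purchase Policies

There are $N$ agents, and Agent $i$ specializes in an asset $\mathbf a^i$. Let $d\le\min\{N,k\}$ be the dimension of the span of these assets. Following [9], given an input $\mathbf x\in\mathbb R^n$ and the spot price $p$ of its asset, Agent $i$ values the asset at
$$
\pi^i=\sigma\Big(\alpha^i\Big(1-\sum_j\theta^i_j(x_j-h^i_j)^2\Big)+\theta_0^i+w^ip\Big). \tag{2}
$$
Here $\sigma$ is the logistic function, $\theta^i_j\ge0$ for $j\geq1$, and the reference price of [9] is absorbed into the bias $\theta^i_0$. The agent buys one unit when $\pi^i\ge(1+\tau)\kappa(p)$, where $\tau\ge0$ is fixed. We call it a *value agent* if $w^i=0$ and a *momentum agent* if $w^i>0$.

Fix $\mathbf x$ and write $\gamma_i(p)\in\{0,1\}$ for the decision. As in the theoretical part of [9], funds are unlimited and agents act simultaneously. The *exact market* is
$$
\mathbf z_{t+1}=\mathbf z_t+\beta\sum_i\gamma_i(\mathbf a^i\cdot\mathbf p_t)\,\mathbf a^i. \tag{3}
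$$
The model of [9] is the case $k=2$.

**Proposition 1.** *Each agent has at most three thresholds in $[0,1]$ such that $\gamma_i$ is constant on every interval containing none of them. This also holds for the limiting cost $\kappa(p)=p$.*

*Proof.* The thresholds are the solutions of $\pi^i=(1+\tau)\kappa(p)$. They solve $F(p)=c+w^ip$ for a constant $c$, where $F=\sigma^{-1}((1+\tau)\kappa)$ on the interval on which $0<(1+\tau)\kappa<1$. Differentiating gives
$$
\log F'=\text{const}-\beta\kappa-\log\kappa-\log(1-(1+\tau)\kappa).
$$
This is strictly convex in $\kappa$, and $\kappa$ is increasing in $p$. Thus $F'=w^i$ at no more than two points, and Rolle's theorem applies. For the limiting cost, set $\beta=0$ in the display. ∎

Define the potential
$$
\Phi(\mathbf p)=\sum_{i=1}^N\int_0^{\mathbf a^i\cdot\mathbf p}\gamma_i(y)\,dy .
$$
It is piecewise linear and takes values in $[0,N]$. It need not be concave, and it need not increase from one epoch to the next.

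### 2.3 Imperfect Trading

For $\delta>0$, a *$\delta$-run* is a sequence
$$
\mathbf z_{t+1}=\mathbf z_t+\beta_t\sum_iu^i_t\mathbf a^i+\boldsymbol\xi_t,\qquad \mathbf p_t=\operatorname{softmax}(\mathbf z_t),
$$
with the following properties:

1. $0<N\beta_t\le\delta$.
2. $u^i_t\in[0,1]$, and $u_t^i=\gamma_i(\mathbf a^i\cdot\mathbf p_t)$ unless $\mathbf a^i\cdot\mathbf p_t$ is within $\delta$ of a threshold of Agent $i$.
3. $\|\sum_{r=s}^t\boldsymbol\xi_r\|_\infty\le\delta$ for all $s\le t$.

The exact market is an $N\beta$-run. By (1), so is a market whose agents trade one at a time, in any order, once per epoch. Quotes that are up to $S$ epochs old give an $(S+1)N\beta$-run. The term $\boldsymbol\xi_t$ allows a manipulator to trade forever while holding a bounded position.

## 3 Properties of the Market

Throughout this section,
$$
H=(d+2)!,\qquad C=(3N)^{3(d+1)^2}.
$$
A maximum over the empty set is zero.

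### 3.1 Stability

We first compare two states that differ by steady buying in a direction $\mathbf g$ and by arbitrary trades in a few assets. Say that $\mathbf v$ *conforms* to $\mathbf y$ if each nonzero coordinate of $\mathbf v$ has the same sign as that coordinate of $\mathbf y$. An *elementary vector* of a subspace is a nonzero member with minimal support. We use the fact that every vector in a subspace is a sum of elementary vectors of that subspace which conform to it [23].

**Proposition 2.** *Let $\mathcal B$ be a set of at most $d$ assets and let $\mathbf g\in\{0,\dots,N\}^k$. Suppose $\mathbf z'-\mathbf z\in T\mathbf g+\operatorname{span}\mathcal B$ with $T\ge0$. Then the price change $\boldsymbol\Delta=\mathbf p'-\mathbf p$ satisfies*
$$
\|\boldsymbol\Delta\|_1\le H\,\mathbf g\cdot\boldsymbol\Delta+2dNH^2\max_{\mathbf a\in\mathcal B}|\mathbf a\cdot\boldsymbol\Delta| .
$$

*Proof.* Let $A$ be the matrix with rows $\mathcal B$. The vector $(\boldsymbol\Delta,A\boldsymbol\Delta)$ lies in the kernel of
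$$
\begin{pmatrix}\mathbf 1^T&0\\ A&-I\end{pmatrix}.
$$
Write it as $\sum_lc_l(\mathbf v_l,A\mathbf v_l)$, with $c_l>0$ and conforming elementary vectors. The matrix has at most $d+1$ rows and entries in $\{0,\pm1\}$. An elementary vector therefore has at most $d+2$ nonzero entries. By Cramer's rule we may scale these to be integers of size at most $(d+1)!$. Thus $\|\mathbf v_l\|_1\le H$.

**Case I:** $A\mathbf v_l=\mathbf 0$. The vector $\mathbf y=\log\mathbf p'-\log\mathbf p$ has the same signs as $\boldsymbol\Delta$, and it lies in $T\mathbf g+\operatorname{span}(\mathcal B\cup\{\mathbf 1\})$. Hence $T\mathbf g\cdot\mathbf v_l=\mathbf y\cdot\mathbf v_l>0$. By integrality, $\mathbf g\cdot\mathbf v_l\ge1$.

**Case II:** $A\mathbf v_l\ne\mathbf 0$. Then $\|A\mathbf v_l\|_1\ge1$ and $\mathbf g\cdot\mathbf v_l\ge-NH$.

Let $S_1$ and $S_2$ be the sums of the $c_l$ in the two cases. Conformity gives $S_2\le\|A\boldsymbol\Delta\|_1$, and we have $\mathbf g\cdot\boldsymbol\Delta\ge S_1-NHS_2$. Therefore
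$$
\|\boldsymbol\Delta\|_1\le H(S_1+S_2)\le H\,\mathbf g\cdot\boldsymbol\Delta+H(NH+1)\|A\boldsymbol\Delta\|_1 .
$$
Since $A$ has at most $d$ rows, the claim follows. ∎

This bound does not depend on $T$, on the volume traded in $\mathcal B$, or on how close the prices are to zero. Its last term can still be large. The next result removes that term.

A *wall* is a pair $(\mathbf a,b)$ with $\|\mathbf a\|_\infty=1$ and $b\in\mathbb R$, and $\mathbf a$ is its *normal*. Let $\mathbf p(\cdot)$ be a continuous path in $\mathbb R^k$ and fix a tolerance $\delta>0$. A time interval $I=[s,t]$ *touches* the wall if $|\mathbf a\cdot\mathbf p-b|\le\delta$ at some time in $I$. For any function $\Phi$, put
$$
\boldsymbol\Delta_I=\mathbf p(t)-\mathbf p(s),\qquad \Phi_I=\Phi(\mathbf p(t))-\Phi(\mathbf p(s)).
$$

**Proposition 3.** *Consider at most $M$ walls whose normals span a space of dimension at most $d$, where $M,d\ge1$. Let $K_0>0$ and $K\ge1$. Suppose that*
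$$
\|\boldsymbol\Delta_I\|_1\le K_0\Phi_I+K\max_{(\mathbf a,b)\in\mathcal B}|\mathbf a\cdot\boldsymbol\Delta_I| \tag{4}
$$
*for every interval $I$ and every set $\mathcal B$ of walls with independent normals whose span contains the normal of each wall touched by $I$. Then every interval $I$ satisfies*
$$
\|\boldsymbol\Delta_I\|_1\le2K_0\Phi_I+2(13dKM^d)^d\delta .
$$

*Proof.* The *rank* of an interval is the dimension spanned by the normals of the walls it touches. Let $E_r=(13dKM^d)^r\delta$. We show by induction on $r\le d$ that every interval of rank at most $r$ satisfies
$$
\Big(1-\frac r{2d}\Big)\|\boldsymbol\Delta_I\|_1\le K_0\Phi_I+E_r. \tag{5}
$$
The case $r=0$ follows from (4) with $\mathcal B=\emptyset$. The case $r=d$ is the proposition.

Let $I$ have rank at most $r$, where $r\ge1$, and put $R=2dE_{r-1}\ge\delta$. We cut $I$ into pieces from left to right. Suppose the next piece starts at $s$. Let $s'$ be the first later time in $I$ with $\|\mathbf p(s')-\mathbf p(s)\|_1=R$, or the right end of $I$ if there is none.

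**Case I:** $[s,s']$ has rank less than $r$. Take $J=[s,s']$ as the piece. If $\|\boldsymbol\Delta_J\|_1=R$, the induction hypothesis gives
$$
\Big(1-\frac r{2d}\Big)\|\boldsymbol\Delta_J\|_1\le K_0\Phi_J+E_{r-1}-\frac R{2d}=K_0\Phi_J .
$$
Otherwise $J$ is the final piece, and the same bound holds with an added error $E_{r-1}$.

**Case II:** $[s,s']$ has rank $r$. Choose a set $\mathcal B$ of $r$ walls that it touches and that have independent normals. Their span contains the normal of every wall touched by $I$. Any two points of the path on $[s,s']$ are within $2R$ of each other. So both $\mathbf p(s)$ and $\mathbf p(s')$ lie in the closed set
$$
Q_{\mathcal B}=\{\mathbf p:|\mathbf a\cdot\mathbf p-b|\le3R\text{ for all }(\mathbf a,b)\in\mathcal B\}.
$$
Let $s''\ge s'$ be the *last* time in $I$ at which the path is in $Q_{\mathcal B}$, and take $J=[s,s'']$ as the piece. By (4),
$$
\|\boldsymbol\Delta_J\|_1\le K_0\Phi_J+6KR .
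$$

By uniform continuity there are finitely many pieces. No set $\mathcal B$ is used twice, since the path does not return to $Q_{\mathcal B}$ after $s''$. Case II thus occurs at most $M^d$ times. Summing over the pieces and applying the triangle inequality gives (5), because the total error is at most
$$
E_{r-1}+6KRM^d=(1+12dKM^d)E_{r-1}\le E_r .
$$
This proves the induction step. ∎

**Theorem 1 (Stability).** *In every $\delta$-run, for all epochs $s\le t$,*
$$
\|\mathbf p_t-\mathbf p_s\|_1\le2H\big(\Phi(\mathbf p_t)-\Phi(\mathbf p_s)\big)+C\delta. \tag{6}
$$

*Proof.* For $r\ge s$ let $\tilde{\mathbf z}_r=\mathbf z_r-\sum_{j=s}^{r-1}\boldsymbol\xi_j$. Interpolate linearly, giving epoch $r$ the duration $\beta_r$, and let $\tilde{\mathbf p}=\operatorname{softmax}(\tilde{\mathbf z})$. During epoch $r$ the velocity of $\tilde{\mathbf z}$ is $\sum_iu^i_r\mathbf a^i$, and $\|\tilde{\mathbf p}-\mathbf p_r\|_1\le2\delta$ by (1). Thus $u^i_r=\gamma_i(\mathbf a^i\cdot\tilde{\mathbf p})$ whenever $\mathbf a^i\cdot\tilde{\mathbf p}$ is more than $3\delta$ from every threshold of Agent $i$.

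We apply Proposition 3 to $\tilde{\mathbf p}$ with tolerance $3\delta$. The walls are the pairs $(\mathbf a^i,b)$ with $b$ a threshold of Agent $i$, so we may take $M=3N$.

Let $I$ and $\mathcal B$ be as in (4), and write $\mu$ for the maximum appearing there. Let $U$ be the set of agents with a wall touched by $I$. Each agent outside $U$ makes a constant decision $\gamma_i$ during $I$. Put $\mathbf g=\sum_{i\notin U}\gamma_i\mathbf a^i$. The change in $\tilde{\mathbf z}$ over $I$ is $|I|\mathbf g$ plus a combination of the normals of $\mathcal B$. Proposition 2 gives
$$
\|\boldsymbol\Delta_I\|_1\le H\,\mathbf g\cdot\boldsymbol\Delta_I+2dNH^2\mu .
$$
The agents outside $U$ contribute exactly $\mathbf g\cdot\boldsymbol\Delta_I$ to $\Phi_I$. For $i\in U$, Cramer's rule expresses $\mathbf a^i$ in the normals of $\mathcal B$ with coefficients of size at most $d!$. That agent's contribution to $\Phi_I$ therefore has size at most $|\mathbf a^i\cdot\boldsymbol\Delta_I|\le H\mu$. Hence $\mathbf g\cdot\boldsymbol\Delta_I\le\Phi_I+NH\mu$, and (4) holds with $K_0=H$ and $K=3dNH^2$.

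Since $d\le N$, we have $H\le(3N)^{d+1}$ and $13dKM^d\le(3N)^{3d+6}$. Proposition 3 now gives (6) for $\tilde{\mathbf p}$, with error $6(3N)^{3d^2+6d}\delta$. Finally, $\tilde{\mathbf p}_s=\mathbf p_s$ and $\|\tilde{\mathbf p}_t-\mathbf p_t\|_1\le\delta$. As $\Phi$ is $N$-Lipschitz, returning to $\mathbf p_t$ adds at most $(1+2HN)\delta$. The total error is at most $7(3N)^{3d^2+6d}\delta\le C\delta$. ∎

The existence of a potential is not enough for this theorem, which can fail when order sizes vary linearly with price. Take three outcomes. Let one trader buy $p^1$ units of Outcome 1 per epoch and another buy $2/3-p^2$ units of Outcome 2. Add value agents for $\{3\}$ and $\{1,2\}$ with thresholds $1/3$ and $2/3$. Demand is still the gradient of a potential, but $\log(p^1/p^2)$ changes by $\beta(1/3-p^3)$ per epoch. Within their tolerance, the value agents can hold $p^3$ at either of $1/3\pm\delta$. They can therefore swing $p^1/p^2$ between $1/2$ and $2$ forever, however small $\delta$ is.

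### 3.2 Convergence

Call $\bar{\mathbf p}$ a *$\rho$-equilibrium* if there are purchase rates $\bar u^i\in[0,1]$ such that:

1. $\bar u^i=\gamma_i(\mathbf a^i\cdot\bar{\mathbf p})$ unless $\mathbf a^i\cdot\bar{\mathbf p}$ is within $\rho$ of a threshold of Agent $i$.
2. The vector $\sum_i\bar u^i\mathbf a^i$ attains its maximum at every outcome $\omega$ with $\bar p^\omega>\rho$.

For $\rho=0$, all outcomes of positive price are bought at one rate and no outcome is bought faster.

**Proposition 4.** *Every $\delta$-run has the following properties. In particular, the exact market has them with $\delta=N\beta$.*

1. *There is an epoch $s$ with $\|\mathbf p_t-\mathbf p_s\|_1\le2C\delta$ for all $t\ge s$.*
2. *If $\sum_t\beta_t=\infty$, then this $\mathbf p_s$ is a $3C\delta$-equilibrium.*
3. *For $\epsilon\ge4C\delta$, there are at most $4HN/\epsilon$ non-overlapping time intervals across which the price changes by $\epsilon$ or more in $\ell_1$.*

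*Proof.* For the first claim, choose $s$ with $\Phi(\mathbf p_s)\ge\sup_t\Phi(\mathbf p_t)-C\delta/(2H)$ and apply (6).

For the second, let $(\bar u^i)$ be a limit point of the averages $\sum_{r=s}^t\beta_ru^i_r/\sum_{r=s}^t\beta_r$. If $\mathbf a^i\cdot\mathbf p_s$ is more than $3C\delta$ from the thresholds of Agent $i$, that agent never changes its decision after $s$. If $p_s^\omega>3C\delta$, then $p_t^\omega>C\delta$ for all $t\geq s$. Thus $z_t^{\omega'}-z_t^\omega$ is bounded above for each $\omega'$. Dividing by $\sum_{r=s}^{t-1}\beta_r$ and passing to the limit shows that $\omega'$ is bought no faster than $\omega$.

For the third, suppose there are $m$ such intervals. Sum (6) over them and over the gaps between them. The potential telescopes, giving $m\epsilon\le2HN+2mC\delta\le2HN+m\epsilon/2$. ∎

Thus all persistent oscillation, including the limit cycle found in [9], is an effect of finite liquidity. To let liquidity grow, replace $\beta$ by $\beta_t$ in (3) and in $\kappa$. This changes the depth of the market without changing its current price.

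**Proposition 5.** *If $\beta_t\to0$ and $\sum_t\beta_t=\infty$, the price converges to a $0$-equilibrium. Suppose also that $\sum_t\beta_t^2<\infty$. Then the same holds almost surely when each agent attends each epoch with a common probability $\varrho>0$, conditionally on the past.*

*Proof.* Define the $\gamma_i$ using the limiting cost $\kappa(p)=p$. The actual costs converge to it uniformly. So for each $\delta>0$, actual decisions eventually agree with $\gamma_i$ outside the $\delta$-neighborhood of its thresholds. A tail of the process is therefore a $\delta$-run. By Proposition 4 the prices form a Cauchy sequence, whose limit is a limit of $\rho$-equilibria with $\rho\to0$. Taking a convergent subsequence of the purchase rates shows that it is a $0$-equilibrium.

With attendance indicators $\chi^i_t$ and intended orders $u^i_t$, use the steps $\varrho\beta_t$ and set $\boldsymbol\xi_t=\beta_t\sum_i(\chi^i_t-\varrho)u^i_t\mathbf a^i$. The partial sums of $\boldsymbol\xi_t$ form a martingale bounded in $L^2$, so they converge almost surely. Again a tail is a $\delta$-run for every $\delta$. ∎

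The exponential arrival times in the implementation of [9] correspond to one uniformly random agent per epoch, so that $\varrho=1/N$. Without momentum agents we can also bound the settling time.

**Proposition 6.** *In an exact market with all $w^i\le0$, the epoch $s$ in Proposition 4 can be taken to be at most $(N\beta)^{-2}\log(1/p_{\min})$, where $p_{\min}=\min_\omega p_0^\omega$.*

*Proof.* Each $\gamma_i$ is nonincreasing. So $\Phi$ is concave, and the total order $\mathbf g_t\in[0,N]^k$ is a supergradient at $\mathbf p_t$. Let $\mathbf p^*$ maximize $\Phi$. The regret bound for exponential weights [24] gives
$$
\sum_{t<T}\big(\Phi(\mathbf p^*)-\Phi(\mathbf p_t)\big)\le\sum_{t<T}\mathbf g_t\cdot(\mathbf p^*-\mathbf p_t)\le\frac{\log(1/p_{\min})}\beta+\frac{T\beta N^2}8 .
$$
For $T=\lceil(N\beta)^{-2}\log(1/p_{\min})\rceil$, some $s<T$ has $\Phi(\mathbf p^*)-\Phi(\mathbf p_s)\le2N^2\beta$. Apply (6), noting that $4HN\le C$. ∎

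### 3.3 General Piecewise Linear Potentials

In this subsection $\Phi:\mathbb R^k\to\mathbb R$ is any continuous function that is affine on each cell of a finite hyperplane arrangement. Its Clarke subdifferential $\partial\Phi(\mathbf p)$ is the convex hull of its gradients on the cells whose closures contain $\mathbf p$.

**Proposition 7.** *Let $\mathbf z_{t+1}\in\mathbf z_t+\beta_t\partial\Phi(\mathbf p_t)$ with $0<\beta_t\le\beta$, where either $\mathbf p_t=\mathbf z_t$ for all $t$ or $\mathbf p_t=\operatorname{softmax}(\mathbf z_t)$ for all $t$. There are $C_1,C_2>0$, depending only on $\Phi$, such that for all $s\le t$,*
$$
\|\mathbf p_t-\mathbf p_s\|_1\le C_1\big(\Phi(\mathbf p_t)-\Phi(\mathbf p_s)\big)+C_2\beta .
$$
*If $\Phi$ is bounded above on the iterates, then $(\mathbf p_t)$ is bounded, and it converges whenever $\beta_t\to0$.*

*Proof.* Use the hyperplanes as walls. Let $G>0$ bound the gradients in $\ell_\infty$, and put $\delta=G\beta$. Interpolate $\mathbf z$ as in Theorem 1. Its velocity is then a subgradient at a point within $\delta$ of the current $\mathbf p$.

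Let $I$ and $\mathcal B$ be as in (4). Let $L$ be the span of the normals of $\mathcal B$, and write $\mu(\mathbf v)=\max_{\mathcal B}|\mathbf a\cdot\mathbf v|$. All points within $\delta$ of the path on $I$ lie in one open convex cell of the arrangement of untouched walls. Inside that cell the gradient jumps only across touched walls. By continuity of $\Phi$, each jump is a multiple of the wall's normal. So all subgradients in the cell lie in $\mathbf g+L$ for one of the gradients $\mathbf g$. It follows that the change in $\mathbf z$ lies in $|I|\mathbf g+L$. Integrating along the segment between the endpoints also gives
$$
|\Phi_I-\mathbf g\cdot\boldsymbol\Delta_I|\le K'\mu(\boldsymbol\Delta_I),
$$
with $K'$ depending only on $\Phi$.

Let $Q$ be the closed cone of vectors conforming to $\boldsymbol\Delta_I$, intersected with $\mathbf 1^\perp$ in the softmax case. As in Case I of Proposition 2, $\mathbf g\cdot\mathbf v>0$ for each nonzero $\mathbf v\in Q$ with $\mu(\mathbf v)=0$. (In the Euclidean case take $\mathbf y=\boldsymbol\Delta_I$.) The increasing open sets $\{\mathbf g\cdot\mathbf v+j\mu(\mathbf v)>1/j\}$, $j\geq 1$, therefore cover the unit sphere of $Q$. By compactness, some $j$ satisfies
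$$
\|\mathbf v\|_1\le j\,\mathbf g\cdot\mathbf v+j^2\mu(\mathbf v)\qquad\text{for all }\mathbf v\in Q.
$$
Only finitely many triples $(Q,\mathcal B,\mathbf g)$ can occur, so one $j$ serves for all of them. This proves (4), and Proposition 3 gives the inequality. Boundedness is immediate. Convergence follows by applying the first argument of Proposition 4 to each tail. ∎

The class of functions here is narrower than in [12, 13, 14]. On this class we need no decay rate, monotonicity or summability of the steps, and no assumption that trajectories are bounded.

## 4 Programming Agents within a Market

We now construct exact markets, all with $\tau=0$, that show the limits of the preceding results. We write $\mathbf e_\omega$ for the unit vector of outcome $\omega$.

### 4.1 Trading Rules

Fix an integer $\ell\ge1$. A *rule* is a pair $(\mathbf v,c)$ with $\mathbf v\in\{-\ell,\dots,\ell\}^k$ and $|c|<\ell$. It *fires* in each epoch in which $\mathbf v\cdot\mathbf p\le c$, and it then adds $\mathbf v$ to $\mathbf q$.

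**Proposition 8.** *After each outcome is split into $2\ell$ equally priced copies, each rule can be implemented by $2\ell$ value agents.*

*Proof.* Index the copies and the agents by $\mathbb Z_{2\ell}$. Agent $i$ buys the event
$$
\{(\omega,i+j):0\le j<\ell+v_\omega\}
$$
and has the constant valuation $\kappa((\ell+c)/2\ell)$. While copies are equally priced, each of these events has price $(\ell+\mathbf v\cdot\mathbf p)/2\ell$. So the agents all buy if $\mathbf v\cdot\mathbf p\le c$, and none buys otherwise. Together they add $\ell+v_\omega$ to each copy of $\omega$. The constant $\ell$ does not affect prices, and copies remain equally priced. ∎

An agent who buys all copies of one outcome also preserves this symmetry. We suppress the copies below.

### 4.2 Limit Cycles

**Proposition 9.** *For each $m\ge2$ and all sufficiently small $\beta$, there is a market of $120m$ value agents that enters a limit cycle of $\ell_1$ diameter at least $2^m\beta/(6m)$.*

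*Proof.* For $1\le i\le m$ create outcomes $i$ and $i'$. For each sign $s=\pm1$ also create two *control* outcomes $(s,i)$ and $(s,i)'$. There are $6m$ outcomes in all. Put $\mathbf f_i=\mathbf e_i-\mathbf e_{i'}$ and $\mathbf g_i=\mathbf f_i-2\mathbf f_{i-1}$, with $\mathbf f_0=\mathbf 0$. The state will always have the form
$$
\mathbf q=10\,\mathbf e_S+\sum_in_i\mathbf f_i,\qquad n_i\in\mathbb Z,
$$
where $S$ is the *current* control outcome. Let $r_i=\mathbf g_i\cdot\mathbf q/2=n_i-2n_{i-1}$, with $n_0=0$. Adding $\mathbf g_i$ lowers $r_{i-1}$ and $r_{i+1}$ by $2$, where these exist. It raises $r_i$ by $5$, or by $1$ if $i=1$.

*The program.* Let $c_1=3$ and $c_i=-3$ for $i\ge2$. Start at $(1,1)$ with all $n_i=0$. At $S=(s,i)$:

- If $sr_i\le c_i$, add $s\mathbf g_i$ and move to $S^+=(s,i+1)$, reading $m+1$ as $1$.
- Otherwise move to $S^-$, which is $(s,1)$ if $i\ge2$ and $(-s,1)$ if $i=1$.

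We claim that $|r_i|\le2$ for all $i\ge2$ whenever the program is at $(s,1)$. By symmetry take $s=1$. In a sweep through the indices, adding $\mathbf g_{i-1}$ lowers $r_i$ into $[-4,0]$. If $r_i\ge-2$, the sweep ends. Otherwise $r_i$ is raised to $1$ or $2$, and is then lowered by at most $2$. This proves the claim. Since $n_m=\sum_i2^{m-i}r_i$, between sweeps we have
$$
|n_m-2^{m-1}r_1|<2^m. \tag{7}
$$

Each sweep changes $r_1$ by $\pm1$. A phase of constant $s$ begins with $sr_1\ge-4$ and ends when $sr_1=4$ between sweeps. During the phase $sn_m$ does not decrease, so (7) keeps $sr_1>-8$. Hence $|r_i|\le8$ at all times, and the $n_i$ are bounded. Every phase ends, since otherwise the coefficient of $\mathbf g_1$ in the basis $\mathbf g_1,\dots,\mathbf g_m$ would be unbounded. At the end of a phase, (7) gives $sn_m>2^m$. The program thus enters a cycle on which $n_m$ varies by more than $2^{m+1}$.

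*The market.* For each $S=(s,i)$, with $S'=(s,i)'$, use three rules:

| $\mathbf v$ | fires when $\mathbf v\cdot\mathbf q$ is at most |
|---|---|
| $10(\mathbf e_{S^+}-\mathbf e_S)+s\mathbf g_i$ | $-99+2c_i$ |
| $10(\mathbf e_{S'}-\mathbf e_S)-s\mathbf g_i$ | $-101-2c_i$ |
| $10(\mathbf e_{S^-}-\mathbf e_{S'})+s\mathbf g_i$ | $-51$ |

Including the intermediate states $S'$, we have $|r_i|\le13$. A rule whose negative control coordinate is not current has $\mathbf v\cdot\mathbf q\ge-26$ and does not fire. At $S$, the first rule fires exactly when $sr_i\le c_i$, and the second fires otherwise. At $S'$, the third fires and undoes the second's change to the $n_i$. So the rules execute the program.

There are no ties, since $\mathbf v\cdot\mathbf q$ is even and the bounds are odd. Each $\mathbf v$ sums to zero, so $\mathbf v\cdot\mathbf p=\beta\,\mathbf v\cdot\mathbf q/(6m)+O(\beta^2)$ on the finite orbit. For small $\beta$, multiplying the bounds by $\beta/(6m)$ turns them into equivalent conditions on prices. Apply Proposition 8 to these $6m$ rules with $\ell=10$. The price of outcome $m$ varies by at least $2^{m+1}\beta/(6m)-O(\beta^2)$ on the cycle. ∎

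So the order $\beta$ in Proposition 4 is optimal, and $C$ cannot be replaced by a polynomial in $N$ and $d$.

### 4.3 Approximation

**Proposition 10.** *For each $n\geq1$ there is a fixed list of $O(n)$ assets, one per agent, including an output asset $h$, with the following properties. Let $\beta\in(0,1]$ and $\epsilon\in(0,1/2)$. In both parts, all agents but one are value agents.*

1. *For every measurable $D\subseteq[0,1]^n$, there are initial prices and agent parameters such that*
$$
\int_{[0,1]^n}\limsup_{t\to\infty}\big|\chi_D(\mathbf x)-p^h_t(\mathbf x)\big|^2\,d\mathbf x<\epsilon .
$$
2. *For $n=1$, one choice of initial prices and parameters has the following behavior on all integer inputs $x\ge0$. If Turing machine $x$ halts, then $p^h_t(x)\ge1-\epsilon$ for all large $t$. Otherwise $p_t^h(x)\le\epsilon$ for all $t$. If the momentum agent is deleted, prices converge if and only if machine $x$ halts.*

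*Proof.* We simulate a register machine. Its registers $r$ hold integers $m_r\ge0$, initially zero. An instruction at state $s$ either increments $r$ and moves to $s'$, or tests $r$. A test decrements $r$ and moves to $s'$ if $m_r\ge1$, and moves to $s''$ if $m_r=0$. Such machines compute all partial recursive functions, and universal ones exist [25]. Let $h$ be the only halting state. By inserting increments of an unused register, we may assume that no state is its own successor.

*Step 1: The program.* Registers $0,\dots,n$ are input registers. Each has a *cap* $L_r\ge1$, supplied by the market: in any epoch that begins with $m_r\ge L_r$, the register is decremented from outside. The program follows each increment of an input register with an increment of the unused register.

To read $L_r$, it tries $j=1,2,\dots$ in turn. It increments $r$ exactly $j$ times, and then empties $r$ while counting. The count is $j$ if $j<L_r$, and it is $j-1$ if $j=L_r$. After reading all the caps, the program runs the Turing machine with index $L_0$ on $(L_1,\dots,L_n)$ and enters $h$ if that machine halts. Reading a cap and packing it with the earlier ones takes a fixed number of instructions. So the program has $O(n)$ instructions.

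*Step 2: Instructions.* Put $G=e^\beta-1$ and $\eta=G/10$. Create one outcome for each state, one for each register, an auxiliary state $\hat s$ for each test, and a dummy outcome. Prices are $\mathbf p=\mathbf W/Z$, where $Z$ is the sum of these weights:

- The current state has weight $e^\beta$, and all other states have weight $1$.
- Register $r$ has weight $\eta e^{-\beta m_r}$.
- The dummy has a large weight $B$.

Then $Z=B+O(1)$, so $B\,\mathbf v\cdot\mathbf p=\mathbf v\cdot\mathbf W+O(1/B)$ uniformly over all machine configurations. Use the following rules, with $\ell=1$:

| purpose | $\mathbf v$ | $Bc$ |
|---|---|---|
| increment | $\mathbf e_{s'}-\mathbf e_s-\mathbf e_r$ | $-G/2$ |
| test, $m_r\ge1$ | $\mathbf e_{s'}-\mathbf e_s+\mathbf e_r$ | $-G+\eta e^{-\beta/2}$ |
| test, $m_r=0$ | $\mathbf e_{\hat s}-\mathbf e_s-\mathbf e_r$ | $-G-\eta e^{-\beta/2}$ |
| restore $m_r=0$ | $\mathbf e_{s''}-\mathbf e_{\hat s}+\mathbf e_r$ | $-G/2$ |

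If the state that a rule leaves is not current, then $\mathbf v\cdot\mathbf W\ge-\eta>-G/2\ge Bc$. If it is current, then $\mathbf v\cdot\mathbf W=-G\pm\eta e^{-\beta m_r}$, with the sign of $\mathbf e_r$ in $\mathbf v$. In that case the first and last rules always fire, and the test rules fire as labeled. Every comparison has a margin bounded below in terms of $\beta$ alone. So for large $B$ the rules execute the machine exactly.

*Step 3: Inputs.* For each input register, add a value agent who buys outcome $r$ with valuation
$$
\pi^r=\sigma\Big(\log\frac{G\eta}{\beta B}-\beta y_r(\mathbf x)\Big).
$$
Here $y_0$ is a nonnegative constant. For $r\ge1$, $y_r$ is a nonnegative constant plus a positive multiple of $x_r^2$. These valuations have the form (2). Since $\kappa(p)=(G/\beta)\,p\,(1+O(p))$,
$$
\pi^r/\kappa(p^r)=e^{\beta(m_r-y_r)}\big(1+O(1/B)\big)
$$
uniformly. Fix $\zeta>0$, and call $\mathbf x$ *good* if every $y_r(\mathbf x)$ is at least $\zeta$ from the integers. For large $B$ and every good $\mathbf x$, the agent buys exactly when $m_r\ge\lceil y_r(\mathbf x)\rceil$. A purchase decrements $m_r$, so this implements the cap $L_r=\lceil y_r(\mathbf x)\rceil$.

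*Step 4: Output.* Take $B$ large enough that, in addition, $1/B\le\epsilon$, $(n+1)G/(2B)\le\epsilon/6$, $e^\beta/B<1/2$, and $Z\le e^{\beta/4}B$ in every machine configuration. Add a momentum agent who buys $h$ with valuation $\sigma(w(p-e^{\beta/2}/B))$. For large $w$, it does not buy when $p\in[1/(2B),1/B]$, and it does buy when
$$
p\in P=[e^{3\beta/4}/B,\;1-\epsilon/3].
$$
Until the machine halts, $p^h=1/Z\le\epsilon$ and this agent is idle. On halting, $p^h=e^\beta/Z\in P$.

We check by induction that no rule fires after halting and that every register price stays below $G/(2B)$. While no rule fires, a register price rises only if its input agent buys. That requires $p^r\le\pi^r\le G\eta/(\beta B)$, so the new price is at most
$$
\frac{e^\beta G\eta}{\beta B}\le\frac{e(e-1)G}{10B}<\frac G{2B}.
$$
The non-halting states keep equal prices, none above $p^h$. Every rule therefore has $\mathbf v\cdot\mathbf p\ge-p^r>c$, which completes the induction.

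When $p^h\in P$, the outcomes being bought have total price at most $1-\epsilon/6$. So $p^h$ grows by a factor of at least $e^\beta/(e^\beta-G\epsilon/6)>1$. When $p^h>1-\epsilon/3$, the next value of $1-p^h$ is at most $e^\beta\epsilon/3<\epsilon$. Hence $p^h_t\ge1-\epsilon$ for all large $t$.

*Step 5: Parameters.* For the first part, set $y_r=\Lambda x_r^2$ for $r\ge1$. The caps $(L_1,\dots,L_n)$ identify a box containing $\mathbf x$ with sides at most $\Lambda^{-1/2}$. For large $\Lambda$, a union of these boxes differs from $D$ by a set of measure less than $\epsilon/4$. Let $L_0\geq1$ index a Turing machine that halts on exactly the corresponding finite set of tuples, and set $y_0=L_0-1/2$. Choose $\zeta$ so that the inputs that are not good have measure less than $\epsilon/4$. The integral is then less than $\epsilon/2+\epsilon^2<\epsilon$.

For the second part, set $y_1=x^2+1/2$ and $\zeta=1/2$. Let $L_0$ index a machine that recovers $x$ from $L_1=x^2+1$ and runs machine $x$, and again set $y_0=L_0-1/2$. Every integer input is good, so Step 4 gives the claims about $p^h_t$. Now delete the momentum agent. If the machine halts, the input registers are empty and all trade stops. If it does not, the current state changes in every epoch while $Z$ stays bounded, so prices do not converge. ∎

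The number of agents in the second part is an absolute constant. We may therefore make the radius $2CN\beta$ in Proposition 4 as small as we like. For $\epsilon<1/4$, no algorithm can decide from $x$ whether the output settles near $0$ or near $1$, and no computable function of $x$ bounds the settling time. Thus Proposition 6 has no analogue once a single momentum agent is present. Even with value agents alone, there is no decidable criterion for exact convergence.

## 5 Conclusions and Future Directions

We showed that the agents of [9] always produce a stable forecast, for any number of outcomes and any system of events. Prices make boundedly many large swings and then remain within $O(\beta)$ of one approximate equilibrium. With growing liquidity they converge. The small movements that remain can still carry out any computation, and one momentum agent can turn the result into the forecast.

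Several questions remain. The constant $C$ is polynomial in $N$ for fixed $d$, but it is far too large to guide a practical choice of $\beta$. For unrestricted $d$, the best constant lies between $2^{\Omega(N)}$ and $2^{O(N^2\log N)}$. Our result for random arrivals requires growing liquidity. The constructions in Section 4 use overlapping events, finely tuned parameters and long runs, so they do not show what training will find. It would be useful to know which asset systems admit small stability constants, and whether training on profits can exploit the computational power of the market.

## References

[1] R. Hanson. Combinatorial information market design. *Information Systems Frontiers*, 5(1):107–119, 2003.

[2] R. Hanson. Logarithmic market scoring rules for modular combinatorial information aggregation. *The Journal of Prediction Markets*, 1(1):3–15, 2007.

[3] A. Barbu and N. Lay. An introduction to artificial prediction markets for classification. *Journal of Machine Learning Research*, 13:2177–2204, 2012.

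[4] A. Storkey. Machine learning markets. In *AISTATS*, pages 716–724, 2011.

[5] R. Frongillo and M. D. Reid. Convergence analysis of prediction markets via randomized subspace descent. In *NIPS*, 2015.

[6] R. Sethi and J. Wortman Vaughan. Belief aggregation with automated market makers. *Computational Economics*, 48, 2016.

[7] D. Yu, J. Gao, W. Wu, and Z. Wang. Price interpretability of prediction markets: A convergence analysis. arXiv:2205.08913, 2022.

[8] A. Carvalho. On a participation structure that ensures representative prices in prediction markets. *Decision Support Systems*, 104, 2017.

[9] N. Nakshatri, A. Menon, C. L. Giles, S. Rajtmajer, and C. Griffin. Design and analysis of a synthetic prediction market using dynamic convex sets. arXiv:2101.01787, 2021.

[10] T. Chakravorti et al. Human-AI collaboration for estimating scientific replicability. arXiv:2605.27394, 2026.

[11] R. Frongillo, N. Della Penna, and M. D. Reid. Interpreting prediction markets: A stochastic approach. In *NIPS*, 2012.

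[12] L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. arXiv:2511.06868, 2025.

[13] E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

[14] Z. Cai, L. Lai, and T. Li. Global convergence of the subgradient method for robust signal recovery. arXiv:2601.10062, 2026.

[15] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112, 1989.

[16] P. Tseng and Z.-Q. Luo. On the convergence of the affine-scaling algorithm. *Mathematical Programming*, 56, 1992.

[17] H. D. Block and S. A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the American Mathematical Society*, 26, 1970.

[18] P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics and Stochastics Reports*, 35, 1991.

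[19] J. Aspnes, D. F. Fischer, M. J. Fischer, M.-Y. Kao, and A. Kumar. Towards understanding the predictability of stock markets from the perspective of computational complexity. arXiv:cs/0010021, 2000.

[20] G. P. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. arXiv:2202.11871, 2022.

[21] E. D. Weinberger. Pragmatic information, computation, and the efficient market hypothesis. arXiv:2608.28803, 2026.

[22] V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. *Neurocomputing*, 25, 1999.

[23] R. T. Rockafellar. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*. University of North Carolina Press, 1969.

[24] N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

[25] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
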